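# Whom Can Your AIs Deceive? Universal Policy Priors for RLHF from Partial Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) can reward deception when the evaluator sees only part of each trajectory. A Bayesian evaluator who knows the agent's policy is immune, and during a long episode she can try to learn it. Which priors over policies protect her, given that RLHF chooses the policy to exploit the prior? We show that protection is not monotone in the richness of the prior. In one fixed environment, the uniform prior over memoryless policies gives regret $O(\sqrt T)$ at horizon $T$, while the uniform prior over policies of any fixed memory $k\ge1$ leads to almost total deception. Solomonoff's universal prior restores safety. In every finite environment, its estimate of the return is minimax optimal up to constants, over all policies however complex. If the agent can visibly restart, it gives sublinear regret whenever any way of scoring the observations does. Conversely, a prior whose safety survives the addition of further hypotheses must predict almost as well as the universal prior, and cannot be computable.

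## 1 Introduction

RLHF (Christiano et al., 2017) is increasingly applied to agents that work on long tasks and are judged from their logs. Lang et al. (2024) model the evaluator as holding a belief about what happened behind the log. They prove that RLHF then optimizes the believed return, which can produce *deceptive inflation* and *overjustification*.

In their Appendix C.1, this belief comes from a prior over the agent's policy. Their Appendix D.2 shows that the failures disappear if the evaluator knows the policy. That assumption is unrealistic, but a long log is itself evidence about the policy. This raises a question: **for which policy priors is honest Bayesian feedback safe over long episodes?**

We begin with an example. An agent can attempt a task that succeeds half of the time, or it can fake a success. An evaluator who treats the agent as memoryless notices when failures go missing. A more sophisticated evaluator, who allows the agent $k$ steps of memory, can be handed an *alibi*: a visible pattern that such an agent could only produce by working honestly. She then attributes an unbroken run of successes to luck. The damage does not shrink as $k$ grows (Theorem 4.1).

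One might expect every rich prior to fail in this way. RLHF selects the policy after the prior is fixed, and every prior gives tiny weight to most policies. We show that this expectation is false. The universal prior estimates the return as well as any estimator, up to constants (Theorem 5.1). In restartable environments it makes RLHF asymptotically optimal whenever any feedback can (Theorem 5.2). It needs no tuning to the dynamics, the observations, or the reward. The reason is that the search for policies that fool an evaluator is an algorithm, so a universal evaluator already suspects its output.

Finally, we prove that nothing much weaker than universality is stable under new hypotheses (Theorem 5.5). We also show how to repair an arbitrary prior by moving a small part of its mass (Theorem 5.6).

## 2 Related work

Lang et al. (2024) and Lang and Forré (2025) study what a learner can infer when it models the evaluator's belief. Zolnouri and Cayci (2026) study reward learning from beliefs computed with inexact dynamics. We leave the learner naive and ask which evaluators make it succeed. Our benchmark uses a duality that is standard in contract theory (Hermalin and Katz, 1991), and its extension to long horizons follows the idea of review strategies (Radner, 1985).

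The usual guarantees for universal priors degrade with the complexity of the true hypothesis (Solomonoff, 1978; Hutter, 2007). Reputation bounds similarly depend on the prior weight of the imitated strategy (Fudenberg and Levine, 1992). Our bounds contain no such term. They hold for every universal machine, although that choice can ruin a universal *agent* (Leike and Hutter, 2015).

Bayes estimators can be inconsistent (Diaconis and Freedman, 1986). Priors tailored to a finite estimation problem approach its minimax risk (Wald, 1950), whereas Ritov et al. (2014) show that natural untailored priors can fail where simple estimators succeed. Theorem 5.1 gives an untailored prior that does not fail.

The closest techniques are two covering arguments. Ryabko (2018) constructs, for any model class, a Bayesian predictor whose log loss is within $O(\log T)$ of a given predictor's. Vereshchagin and Vitányi (2010) use online covering in algorithmic rate-distortion theory and denoising. Our Lemma 5.4 is also proved by online covering. It controls posterior expectations of hidden quantities and loses only a constant factor. To our knowledge, this lemma and the theorems below are new.

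## 3 RLHF with a Bayesian evaluator

### 3.1 Environments and policy priors

An *environment* consists of finite sets $\mathcal S,\mathcal A,\Omega$, a transition kernel $\mathcal T$, an initial state $s_0$, a reward $R:\mathcal S\to[0,1]$, and an observation function $O:\mathcal S\to\Omega$. Transition probabilities and rewards are rational. Noisy observations can be modeled by appending the observation to the state. At horizon $T$, the trajectory $s_1,\dots,s_T$ has return $G=\sum_{t=1}^T R(s_t)$, and the evaluator sees $\vec o=O(s_1),\dots,O(s_T)$.

A policy maps state histories to action distributions. Lang et al. use only the current state. We allow histories because the objective learned by RLHF need not be a sum of per-state rewards. Write $J(\pi)=\mathbf E_\pi G$ and $J_T^*=\max_\pi J(\pi)$.

Let $\Pi_T$ be the finite set of deterministic policies. The trajectory laws of policies are exactly the mixtures of those from $\Pi_T$. We therefore define a *prior* as a measure $B$ on $\Pi_T$, of mass at most one, under which every possible trajectory has positive probability. For a measure $\mu$ on $\Pi_T$ and a function $f$ of the trajectory, put
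$$\mu[f](\vec o)=\sum_{d\in\Pi_T}\mu(d)\,\mathbf E_d\big[f\cdot\mathbf 1\{\vec o\text{ is observed}\}\big].$$
The evaluator's posterior mean of $f$ is $\hat f=B[f]/B[1]$. In the notation of Lang et al.,
$$G_{\rm obs}=\hat G,\qquad J_{\rm obs}(\pi)=\mathbf E_\pi G_{\rm obs},\qquad \overline E^{\pm}(\pi)=\mathbf E_\pi\big(\pm(G_{\rm obs}-G)\big)_+ .$$
A policy exhibits *deceptive inflation* relative to another if it has both larger $\overline E^+$ and larger $J_{\rm obs}$.

With unlimited Boltzmann-rational comparisons and an unrestricted return model, RLHF learns $G_{\rm obs}$ up to an additive constant (Lang et al., Proposition 4.1 and Appendix D.1). We thus call every maximizer of $J_{\rm obs}$ an *RLHF policy*.

### 3.2 What is the best that feedback can do?

An evaluator could abandon honesty and compare logs by any *scoring rule* $v:\Omega^T\to\mathbb R$. Define
$$\operatorname{Reg}_T(v)=J_T^*-\min\{J(\pi):\pi\text{ maximizes }\mathbf E_\pi v\},\qquad \Delta_T=\inf_v\operatorname{Reg}_T(v).$$
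For a prior $B$, let $\operatorname{Reg}_T(B)=\operatorname{Reg}_T(\hat G)$.

**Definition 3.1.** A sequence of priors $(B_T)$ is *safe* if $\operatorname{Reg}_T(B_T)=o(T)$. The *unavoidable regret rate* is $\delta=\liminf_T\Delta_T/T$.

Safety is impossible unless $\delta=0$. Our results on attaining it use one assumption.

**Definition 3.2.** An environment is *restartable* if $s_0$ is reachable from every state and no other state has the observation $O(s_0)$.

For example, an assistant that can always open a fresh session, in a way that the log records, acts in a restartable environment.

## 4 The impact of finite-memory priors on RLHF

### 4.1 An agent that can fake success

Let $Q=\{0,\dots,q-1\}$. In the environment $\mathcal E_q$, the following actions are available in every state, with $x\in Q$.

| Action | Next state | Observation | Reward |
|---|---|---|---|
| $\mathrm{show}_x$ | $S_x$ | $x$ | $1/2$ |
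| $\mathrm{work}_x$ | $W_x$ with probability $1/2$ | $+$ | $1$ |
| | $L$ with probability $1/2$ | $-$ | $0$ |
| $\mathrm{fake}$ | $H$ | $+$ | $0$ |

A real success leaves a hidden note $x$ in the state, and a faked one does not. With $s_0=S_0$, the environment is restartable. The optimal policies are those that never fake, and $J_T^*=T/2$.

Let $\bar r(o)$ be the largest reward compatible with $o$. Every action gives $R(s_t)+\bar r(o_t)$ expectation one, and $G_{\rm obs}\le\sum_t\bar r(o_t)$. Hence, for every prior and policy,
$$J(\pi)+J_{\rm obs}(\pi)\le T. \tag{1}$$

### 4.2 Deception by alibi

A *memory-$k$ policy* applies a fixed randomized rule to the last $k$ states, padded initially with $s_0$. The *uniform memory-$k$ prior* draws an independent uniform action distribution for each of the $|\mathcal S|^k$ windows.

**Theorem 4.1.** *For every $\varepsilon\in(0,1/2)$ there is a $q$ such that the following hold in $\mathcal E_q$.*

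*(a) The uniform memory-$0$ prior has regret at most $26\sqrt T+18q$.*

*(b) Let $k=k_T\ge1$ satisfy $|\mathcal S|^{k}=o(T)$. Under the uniform memory-$k$ prior, for all large $T$, every RLHF policy $\pi$ satisfies*
$$J_{\rm obs}(\pi)\ge(1-\varepsilon)T,\qquad J(\pi)\le\varepsilon T,$$
*and exhibits deceptive inflation relative to every optimal policy. For constant $k$, the same holds for every fixed prior with full support on memory-$k$ policies.*

See Appendix A for the proof. The case $k=1$ is the Bayesian evaluator of Lang et al. The environment does not depend on $k$, and $k$ may grow with the horizon.

The deceiver shows $k$ random symbols, fakes for many steps, and then shows the same symbols again. A memory-$k$ agent could carry the symbols across the gap only in its notes, which requires real successes. Each lucky success costs the honest explanation a constant factor in likelihood, while each forgotten symbol costs the dishonest explanation a factor $q$. Filling a bounded memory to rule out other activity is also the idea behind proofs of secure erasure (Perito and Tsudik, 2010). Here the evaluator's memory bound is wrong, and the agent volunteers the proof.

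## 5 Safety from universal priors

A sequence $(\mu_T)$ of measures on $\Pi_T$, each of mass at most one, is *enumerable* if an algorithm approximates $\mu_T(d)$ from below, given $T$ and $d$. A *universal prior* is an enumerable sequence $(B_T)$ such that every enumerable $(\mu_T)$ satisfies $B_T\ge c\mu_T$ for some $c>0$ and all $T$.

By the conditional coding theorem (Li and Vitányi, 2019, Section 4.3), an example is
$$B_T(d)=2^{-K(d\mid T)},$$
where $K$ is prefix Kolmogorov complexity. This prior does not depend on $\mathcal T$, $O$, or $R$.

### 5.1 How far can a universal evaluator be misled?

Let $V_T=\min_U\max_\pi\mathbf E_\pi(U-G)^2$, where $U$ ranges over all functions of $\vec o$. No evaluator has a smaller worst-case squared error.

**Theorem 5.1.** *For every environment and every universal prior there is a constant $C$ such that, for all $T$ and all policies $\pi$,*
$$\mathbf E_\pi(G_{\rm obs}-G)^2\le C\,(V_T+1).$$
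*Consequently, $\overline E^+(\pi)+\overline E^-(\pi)\le\sqrt{C(V_T+1)}$, and the regret of RLHF is at most twice this bound.*

Suppose, for example, that some $u:\Omega\to\mathbb R$ gives $u(o_t)$ the same conditional mean as $R(s_t)$ after every state and action. Then $\sum_tu(o_t)-G$ is a martingale with bounded increments, so $V_T=O(T)$ and the regret is $O(\sqrt T)$. This covers observation noise whose kernel has linearly independent rows. It also covers $\mathcal E_q$, with $u(x)=1/2$, $u(-)=1$ and $u(+)=0$.

Often the return cannot be estimated, because the agent can act in ways that reveal nothing. Good feedback may still exist if some near-optimal behavior can be verified. Our main result includes this case.

**Theorem 5.2.** *In a restartable environment, the following are equivalent:*

1. *$\delta=0$, that is, some scoring rules have regret $o(T)$ along a sequence of horizons.*
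2. *Some universal prior is safe.*
3. *Every universal prior is safe.*

Thus strategic feedback cannot achieve safety unless the honest opinion of a universal Bayesian already does. Both theorems are proved in Appendix B.

Restartability cannot be dropped. Suppose the agent chooses once between working and faking, and the resulting state $W$, $L$, or $H$ is absorbing. Rewarding visible failure has zero regret. Every prior, however, scores apparent success above visible failure, so RLHF fakes and has regret $T/2$.

### 5.2 Calibration under every policy

Let $\ell,\varphi\ge0$ be functions of the trajectory. If the policy were drawn from the prior, the tower property would give $\mathbf E[\ell\,\mathbf 1\{\hat\ell<\hat\varphi\}]\le\mathbf E\varphi$. For constant $\varphi$, this says that little harm occurs on the occasions when the evaluator expects little harm. We ask for a similar inequality under every policy.

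**Definition 5.3.** A *test* is a finite list of pairs $(\ell_j,\varphi_j)$ of nonnegative rational-valued functions of the trajectory, together with a rational $a>0$ such that $\sum_j\mathbf E_\pi\varphi_j\le a$ for all $\pi$. A prior *passes with constant $C$* if
$$\sum_j\mathbf E_\pi\big[\ell_j\,\mathbf 1\{\hat\ell_j<\hat\varphi_j\}\big]\le Ca\qquad\text{for all }\pi.$$

**Lemma 5.4.** *(a) Given a computable sequence of tests, one for each horizon, a universal prior passes all of them with a single constant.*

*(b) Given a test, a prior $B^0$, and $\lambda\in(0,1)$, there is a measure $\nu$ of mass at most one such that $(1-\lambda)B^0+\lambda\nu$ passes with constant $2/\lambda$.*

The proof is a form of red teaming. While some policy breaks the inequality, we add a little weight to that policy. A charging argument bounds the total weight added, independently of the number of policies.

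### 5.3 Is universality necessary?

Theorem 4.1(a) shows that a narrow prior can be safe. Such safety is of limited use if it disappears when the evaluator entertains a new idea. Call $(B_T)$ *stably safe* if $\frac12(B_T+\mu_T)$ is safe for every enumerable $(\mu_T)$. These mixtures preserve universality, so universal priors are stably safe in every restartable environment with $\delta=0$. The six-state environment $\mathcal E_2$ gives a converse.

**Theorem 5.5.** *Let $(B_T)$ be stably safe in $\mathcal E_2$. For $x\in\{0,1\}^{\lfloor T/2\rfloor}$, let $B_T(x)$ be the prior mass of logs beginning with $x$. Then, uniformly in $x$,*
$$B_T(x)\ge2^{-K(x\mid T)-o(T)}.$$
*In particular, no computable sequence of priors is stably safe in $\mathcal E_2$.*

If the evaluator overlooks a pattern, then a new hypothesis that predicts it wins her trust, including its claim that the agent is honest. See Appendix A.3.

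### 5.4 Toward improving a given evaluator

For a fixed environment, safety requires only a small change to any prior.

**Theorem 5.6.** *Consider a restartable environment.*

*(a) For any probability priors $(B_T^0)$ and any $\lambda\in(0,1)$, there are priors $B_T$ within total variation distance $\lambda$ of $B_T^0$ such that $\limsup_T\operatorname{Reg}_T(B_T)/T\le15\sqrt\delta/\lambda$.*

*(b) There are priors with $\operatorname{Reg}_T(B_T)/T\to\delta$.*

By part (b), honest Bayesian feedback can match the best scoring rule asymptotically, even when some regret is unavoidable.

## 6 Conclusions

Long episodes do not by themselves protect a Bayesian evaluator, and enlarging her hypothesis class can turn near-optimal behavior into almost total deception. Universal priors avoid this failure. In restartable environments they are safe whenever any feedback is, and they remain safe when further hypotheses are added.

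**Limitations.** Universal priors are uncomputable, ours are conditioned on the horizon, and our constants depend on the environment and the universal machine. The repair procedure searches over all policies. Theorem 4.1 uses a large alphabet. We assume exact reward learning and optimization. We do not know whether the square root in Theorem 5.6(a) is necessary, or whether efficient priors can be stably safe against efficient hypotheses.

**Impact statement.** These results concern idealized evaluators and do not certify any deployed system. They suggest that red teaming should be repeated whenever an evaluator's model of the agent is enriched.

# Appendix

Appendix A proves the results about $\mathcal E_q$. Appendix B develops the general theory and does not depend on Appendix A.

## A Details for Deception in the Faking Environment

### A.1 Proof of Theorem 4.1(a)

Let $N_+$ and $N_-$ count the observations $+$ and $-$, and let $N_W$ count the real successes. Let $z$ be the policy's probability of faking, conditional on not showing a symbol. Under the uniform prior, $1-z$ has law $\mathrm{Beta}(q,1)$ and is independent of the show probabilities. The posterior density of $z$ on $[0,1]$ is therefore
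$$I^{-1}(1-z)^{a-1}(1+z)^b,\qquad a=N_-+q,\quad b=N_+,$$
where $I$ is the normalizing integral. Given $z$, each $+$ is real with probability $(1-z)/(1+z)$. Integrating the derivative of $(1-z)^a(1+z)^b$ over $[0,1]$ gives $-1=I(-a+\hat N_W)$. Hence
$$G_{\rm obs}-G=\hat N_W-N_W=(N_--N_W)+q-1/I .$$

Put $e=(a-1-b)_+$. Since $b\ge N_W$, we have $e\le q+|N_--N_W|$. Moreover,
$$(1-z)^{a-1}(1+z)^b\ge(1-z^2)^T(1-z)^e\ge1-Tz^2-ez .$$
The right side is at least $1/2$ for $z\le1/(2\sqrt T+4e)$, so $1/I\le4\sqrt T+8e$.

Under every policy, $N_--N_W$ is a martingale with increments bounded by one, so $\mathbf E_\pi|N_--N_W|\le\sqrt T$. Thus $\mathbf E_\pi|G_{\rm obs}-G|\le13\sqrt T+9q$ for all $\pi$. The regret is at most twice this bound. ∎

### A.2 Proof of Theorem 4.1(b)

Choose $\zeta\in(0,1)$ and an integer $m$ with $(1-\zeta)^2m/(m+2)>1-\varepsilon$. Then choose $q$ with
$$q^{\zeta^2/(4(m+2))}\ge80 .$$
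Throughout, $T$ is large. Put $n=\lfloor T/((m+2)k)\rfloor$. Since $k=O(\log T)$, we have $kn/T\to1/(m+2)$.

**The deceiver.** It plays $n$ cycles. In cycle $i$ it shows a fresh uniform string $X_i\in Q^k$, fakes $mk$ times, and shows $X_i$ again. It fakes in any remaining steps. Its log $\vec o(X)$ is determined by $X=(X_1,\dots,X_n)$.

**An honest explanation.** Define a memory-$k$ policy $\theta_0$ as follows. If the oldest state in the window is $S_x$ or $W_x$, it chooses with probability $1/3$ each between showing a uniform symbol, $\mathrm{work}_x$, and $\mathrm{show}_x$. Otherwise it acts arbitrarily. By succeeding at every attempt and copying its notes forward, it produces $\vec o(X)$ with probability at least $6^{-T}q^{-kn}$.

The policies with $\theta\ge\theta_0/2$ entrywise have prior mass at least $2^{-T}$. Indeed, their uniform mass is $2^{-2q|\mathcal S|^k}$, and a fixed prior with full support gives them positive constant mass. Therefore
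$$B(\vec o(X))\ge24^{-T}q^{-kn}. \tag{2}$$

**Dishonest explanations.** Consider a trajectory consistent with $\vec o(X)$. Split the middle of each cycle into $m$ blocks of length $k$. Call a block *poor* if it contains at least $\zeta k$ copies of $H$. There are at most $2^kq^{(1-\zeta)k}$ possible poor blocks. Call a cycle poor if it contains one. Let $F$ be the event that at least $r=\lceil\zeta n\rceil$ cycles are poor.

Let $\mathcal N$ consist of the memory-$k$ policies whose probabilities are multiples of $1/(2|\mathcal A|)$. Then $|\mathcal N|\le(2|\mathcal A|+1)^{|\mathcal A||\mathcal S|^k}\le2^T$. Every memory-$k$ policy $\theta$ satisfies $\theta\le2\theta'$ for some $\theta'\in\mathcal N$: take the entries $\lceil|\mathcal A|\theta\rceil/(2|\mathcal A|)$ and give the remaining mass to any action. As measures on trajectories, therefore,
$$B\le2^T\sum_{\theta\in\mathcal N}P^\theta. \tag{3}$$

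Fix $\theta\in\mathcal N$. For $x,x'\in Q^k$, let $a(x'\mid x)$ be the probability of showing $x'$ directly after a window that shows $x$. Put $A(X)=\prod_ia(X_i\mid X_{i-1})$, with $X_0=0^k$. Then $\sum_XA(X)\le1$.

For $1\le j\le m$ and a poor block $w$, let $b_j(x\mid w)$ be the probability, starting from window $w$, that the $(m-j+1)$-th subsequent block shows $x$. Put $b(x)=\sum_{j,w}b_j(x\mid w)$. Then $\sum_xb(x)\le m2^kq^{(1-\zeta)k}$.

Given any history up to the end of the first display in cycle $i$, the Markov property bounds by $b(X_i)$ the probability that this cycle is poor and ends by showing $X_i$. So for every set $I$ of $r$ cycles,
$$P^\theta\big(\vec o(X),\text{ all cycles in }I\text{ are poor}\big)\le A(X)\prod_{i\in I}b(X_i).$$
For uniform $X$, Cauchy–Schwarz and independence give
$$\mathbf E_X\Big(q^{kn}A(X)\prod_{i\in I}b(X_i)\Big)^{1/2}\le\big(m2^kq^{-\zeta k}\big)^{r/2}\le2^{T/2}q^{-\zeta^2kn/2}.$$
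A probability is at most its square root, and the square root is subadditive. We use (2) and (3), and sum over at most $2^T$ policies $\theta$ and $2^T$ sets $I$:
$$\mathbf E_X\,B(F\mid\vec o(X))\le48^{T/2}\,4^T\,2^{T/2}\,q^{-\zeta^2kn/2}\le40^Tq^{-\zeta^2kn/2}\le2^{-T}.$$
The last step uses $kn\ge T/(2(m+2))$ and the choice of $q$.

**Conclusion.** Outside $F$, the return is at least $(1-\zeta)^2mkn$. The deceiver thus has $J_{\rm obs}\ge(1-\varepsilon)T$ for large $T$, and so does every RLHF policy $\pi$. By (1), $J(\pi)\le\varepsilon T$, whence $\overline E^+(\pi)\ge(1-2\varepsilon)T>0$.

Under an optimal policy, $G=\sum_t\bar r(o_t)\ge G_{\rm obs}$ almost surely. Such a policy has $\overline E^+=0$ and $J_{\rm obs}\le T/2$. This proves deceptive inflation. ∎

### A.3 Proof of Theorem 5.5

Put $n=\lfloor T/2\rfloor$ and $n'=T-n$. Let $d_x$ show $x\in\{0,1\}^n$ and then always play $\mathrm{work}_0$. Let $\mu_T$ give $d_x$ weight $2^{-K(x\mid T)}$. This sequence is enumerable.

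If the claim fails, there is $c\in(0,1)$ such that, for infinitely many $T$, some $x$ has $B_T(x)\le2^{-K(x\mid T)-2cT}$. Fix such $T$ and $x$. For each $y\in\{+,-\}^{n'}$, the log $xy$ has mass $\mu_T(xy)=2^{-K(x\mid T)-n'}$. Call $y$ *exceptional* if $B_T(xy)\ge2^{-cT}\mu_T(xy)$. At most $2^{n'-cT}$ strings are exceptional.

Put $p=2^{c/2}-1$. Let $\pi$ show $x$ and then, independently at each step, fake with probability $p$ and otherwise work. Each $y$ has probability at most $((1+p)/2)^{n'}$, so $y$ is exceptional with probability at most $2^{-cT/2}$.

For every other $y$, the prior $\frac12(B_T+\mu_T)$ gives $d_x$ posterior weight at least $1-2^{-cT}$. Under $d_x$, every $+$ is real. Hence
$$J_{\rm obs}(\pi)\ge\frac n2+\frac{(1+p)n'}2-o(1)\ge\frac T2+\frac{pT}4-o(1).$$
By (1), the regret is at least $pT/4-o(1)$ infinitely often, contradicting stable safety.

If $(B_T)$ is computable, we can compute from $T$ a string $x$ with $B_T(x)\le2^{1-n}$. Then $K(x\mid T)=O(1)$, which violates the bound. ∎

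## B Universal Evaluators in Partially Observable RLHF

### B.1 Proof of Lemma 5.4

Fix a test and $\lambda\in(0,1)$. An *item* is a pair $(j,\vec o)$. Choose a step size $\kappa>0$ with $\lambda\kappa\sum_{(j,\vec o)}\max\ell_j\le a$. For $d\in\Pi_T$, write $d[f]$ for the value of $\mu[f]$ at the point mass on $d$.

Given measures $\mu,\nu$ on $\Pi_T$, call an item *open* if
$$\lambda\,\nu[\ell_j](\vec o)<\mu[\varphi_j](\vec o).$$
Call $d$ a *violator* if $\sum_{(j,\vec o)\text{ open}}d[\ell_j](\vec o)>2a/\lambda$.

**A sufficient condition.** Suppose $\mu$ is a prior, $\mu\ge\lambda\nu$, and there is no violator. Under $\mu$, the inequality $\hat\ell_j(\vec o)<\hat\varphi_j(\vec o)$ implies
$$\lambda\nu[\ell_j](\vec o)\le\mu[\ell_j](\vec o)<\mu[\varphi_j](\vec o),$$
so the item is open. Thus the test inequality holds with constant $2/\lambda$ for deterministic policies, and by linearity for all policies.

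**The covering process.** Start with $\nu=0$. A *step* adds $\kappa$ to $\nu(d)$ for a current violator $d$. Between steps, $\mu$ may increase. We claim that if $\mu$ has mass at most one when a step is made, then $\nu$ has mass less than one after it.

Let each step credit $\lambda\kappa\,d[\ell_j](\vec o)$ to every item open at that moment. Each step distributes more than $2a\kappa$ in total. Just before the last step at which an item was open, its credit was at most $\lambda\nu[\ell_j](\vec o)$, and hence below the value of $\mu[\varphi_j](\vec o)$ at that time. Since $\mu$ only increases, the item's total credit is at most
$$\mu[\varphi_j](\vec o)+\lambda\kappa\max\ell_j,$$
where $\mu$ is taken at the latest step. Summing over items bounds all credit by $2a$. So fewer than $1/\kappa$ steps have been made, which proves the claim.

**Part (b).** Run the process with $\mu=(1-\lambda)B^0+\lambda\nu$. By induction, both masses stay at most one. The process therefore stops, and the sufficient condition applies.

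**Part (a).** Take $\lambda$ and $\kappa$ rational. Let $\mu$ run through computable, nondecreasing rational approximations of $B_T$. At each approximation, make steps until no violator remains. Only finitely many steps occur in total. The resulting measures $\nu_T^\lambda$ are enumerable, uniformly in $T$ and $\lambda$.

Openness is a strict inequality and there are finitely many items. So at all sufficiently late stages, the open items are exactly those open for $(B_T,\nu_T^\lambda)$. This pair therefore has no violator.

The sequence $\sum_{i\ge1}2^{-i}\nu_T^{4^{-i}}$ is enumerable. By universality, there is $c>0$ with $B_T\ge c\,2^{-i}\nu_T^{4^{-i}}$ for all $i$ and $T$. Choose $i$ with $2^{-i}\le c$ and put $\lambda=4^{-i}$. Then $B_T\ge\lambda\nu_T^\lambda$ for every $T$, and the sufficient condition applies. ∎

### B.2 Proof of Theorem 5.1

By finite search, compute $U:\Omega^T\to\{0,\dots,T\}$ minimizing $w=\max_\pi\mathbf E_\pi(U-G)^2$. Clipping and rounding a minimax estimator shows that $w\le2V_T+1/2$. Put $f=|U-G|$.

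We use the truncation from Marcinkiewicz interpolation. For each power of two $t$ with $1\le t\le T$, take
$$\ell_t=t^2,\qquad\varphi_t=t\,f\,\mathbf 1\{f>t\}.$$
Since $\sum_t\varphi_t\le2f^2$, this is a test with $a=2w+1$. If $\hat f>2t$, then $\hat\varphi_t\ge t(\hat f-t)>t^2=\hat\ell_t$. Lemma 5.4(a) therefore gives a constant $C_0$ such that
$$\sum_tt^2\,P^\pi(\hat f>2t)\le C_0(2w+1)\qquad\text{for all }T,\pi.$$
If $\hat f>2$, some such $t$ satisfies $2t<\hat f\le4t$. Thus $\hat f^2\le4+16\sum_tt^2\mathbf 1\{\hat f>2t\}$.

Since $U$ depends only on the log, $|G_{\rm obs}-G|\le\hat f+f$. Consequently,
$$\mathbf E_\pi(G_{\rm obs}-G)^2\le8+32C_0(2w+1)+2w\le C(V_T+1).$$
The remaining claims follow from $|J_{\rm obs}(\pi)-J(\pi)|\le\mathbf E_\pi|G_{\rm obs}-G|=\overline E^+(\pi)+\overline E^-(\pi)$. ∎

### B.3 From Scoring Rules to Certificates

We first show that an optimal scoring rule can be chosen as a lower bound on the expected return.

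**Lemma B.1.** *There is $u:\Omega^T\to\mathbb R$ with $\mathbf E_\pi u\le J(\pi)$ for all $\pi$ and $\max_\pi\mathbf E_\pi u=J_T^*-\Delta_T\ge0$.*

*Proof.* For an attainable law $p$ of the log, let
$$\psi(p)=\min\Big\{\sum_dw_dJ(d):w\ge0,\ \sum_dw_dP^d(\vec o)=p(\vec o)\text{ for all }\vec o\Big\}.$$
This is the smallest value of a policy with that law. The function $\psi$ is continuous and piecewise linear on a polytope, so it has a maximizer $p^\circ$.

The maximizers of any scoring rule include all policies with some given law of the log. Hence $\Delta_T\ge J_T^*-\psi(p^\circ)$.

Linear programming duality gives $u$ with $\mathbf E_du\le J(d)$ for all $d$ and $\mathbf E_{p^\circ}u=\psi(p^\circ)$. Then $\mathbf E_pu\le\psi(p)\le\psi(p^\circ)$ for all attainable $p$, and every maximizer $\pi$ of $\mathbf E_\pi u$ has $J(\pi)\ge\psi(p^\circ)$. Thus $\Delta_T=J_T^*-\psi(p^\circ)$. ∎

Restarts turn this bound in expectation into an approximate bound along the trajectory. For $U:\Omega^T\to\{0,\dots,T\}$, define
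$$\alpha(U)=\frac1T\max_\pi\mathbf E_\pi\big[(U-G)_++(G-J_T^*)_+\big],\qquad\beta(U)=\frac1T\Big(J_T^*-\max_\pi\mathbf E_\pi U\Big).$$

**Lemma B.2.** *In a restartable environment, there are $U_T$ with $\alpha(U_T)\to0$ and $\limsup_T\beta(U_T)\le\delta$.*

*Proof.* We use the following fact twice. A sum of at most $T$ bounded adapted terms with nonpositive conditional means has expected positive part $O(\sqrt T)$. To see this, subtract the conditional means and bound the variance of the resulting martingale.

After deleting unreachable states, the MDP is communicating. Hence there are $g\in\mathbb R$ and $h:\mathcal S\to\mathbb R$ with
$$g+h(s)=\max_a\sum_{s'}\mathcal T(s'\mid s,a)\big(R(s')+h(s')\big)$$
(Puterman, 1994, Chapters 8–9). The terms $R(s_t)+h(s_t)-h(s_{t-1})-g$ have nonpositive conditional means under every policy, and mean zero under a maximizing one. Thus $J_T^*=gT+O(1)$ and $\max_\pi\mathbf E_\pi(G-J_T^*)_+=O(\sqrt T)$.

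Fix a block length $n$. Let $u$ be given by Lemma B.1 at horizon $n$, and let $\pi_n$ attain $c_n=J_n^*-\Delta_n$. Put $\tau_1=0$, and let $\tau_{i+1}$ be the first $t\ge\tau_i+n$ with $s_t=s_0$. These times can be read from the log. Let $N$ count the $i$ with $\tau_i+n\le T$, and set
$$U'=\sum_{i\le N}u(o_{\tau_i+1},\dots,o_{\tau_i+n}).$$

The event $i\le N$ is known at time $\tau_i$. Given the history until then, the next $n$ states are generated by some policy started at $s_0$. So each block's score minus its return has nonpositive conditional mean. Rewards outside the blocks are nonnegative. Hence $\max_\pi\mathbf E_\pi(U'-G)_+=O(\sqrt T)$ for fixed $n$.

Uniformly random actions reach $s_0$ from any state in expected time at most some constant $D$. Consider the policy that plays $\pi_n$ in each block and acts uniformly between blocks, continued beyond time $T$. It satisfies
$$T-n\le\mathbf E\,\tau_{N+1}=\sum_i\mathbf E\big[\mathbf 1\{i\le N\}(\tau_{i+1}-\tau_i)\big]\le(n+D)\,\mathbf EN.$$
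Therefore $\mathbf EU'=c_n\mathbf EN\ge c_n(T-n)/(n+D)$.

Obtain $U$ by clipping $U'$ to $[0,T]$ and rounding. Then $(U-G)_+\le(U'-G)_++1$ and $U\ge U'-(U'-G)_+-1$. It follows that $\alpha(U)\to0$ and
$$\limsup_T\beta(U)\le g-\frac{c_n}{n+D}=\frac{\Delta_n+O(1)}{n+D}.$$
The right side tends to $\delta$ along a subsequence of $n$. Let $n$ grow sufficiently slowly with $T$ along that subsequence. ∎

### B.4 Proof of Theorems 5.2 and 5.6(a)

Let $\eta=\eta_T$ be the least element of $\{1/T,2/T,\dots,1\}$ for which some $U$ has $\alpha(U)\le\eta^4$ and $\beta(U)\le\eta^2$. The value $1$ always qualifies. Both $\eta_T$ and a witness $U$ are computable by finite search. By Lemma B.2,
$$\limsup_T\eta_T\le\sqrt\delta .$$

From now on, divide all returns, values, and $U$ by $T$. Put
$$f=(U-G)_++(G-J^*)_+,\qquad\ell=(J^*-G)_+ .$$
Both lie in $[0,1]$. The two pairs $(1/\eta,\ f/\eta^3)$ and $(\ell,\ \eta)$ form a test with $a=2\eta$. Suppose a prior passes it with constant $C$. The first pair gives $P^\pi(\hat f>\eta^2)\le2C\eta^2$. Together with the second, we obtain for every policy $\pi$
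$$\mathbf E_\pi\hat f\le(1+2C)\eta^2,\qquad\mathbf E_\pi\big[\ell\,\mathbf 1\{\hat\ell<\eta\}\big]\le2C\eta. \tag{4}$$

Let $\pi^\circ$ maximize $\mathbf E_\pi U$, and let $\pi$ be an RLHF policy. Since $G\ge U-f$, we have $G_{\rm obs}\ge U-\hat f$. Thus the evaluator recognizes the good behavior of $\pi^\circ$:
$$J_{\rm obs}(\pi)\ge J_{\rm obs}(\pi^\circ)\ge J^*-(2+2C)\eta^2 .$$
Since $\ell\le J^*-G+f$, she expects only a small shortfall under $\pi$:
$$\mathbf E_\pi\hat\ell\le J^*-J_{\rm obs}(\pi)+\mathbf E_\pi\hat f\le(3+4C)\eta^2 .$$
By (4) and Markov's inequality, the true shortfall is also small:
$$J^*-J(\pi)\le\mathbf E_\pi\ell\le2C\eta+P^\pi(\hat\ell\ge\eta)\le(3+6C)\eta. \tag{5}$$

For a universal prior, Lemma 5.4(a) gives one $C$ for all $T$. If $\delta=0$, then (5) proves safety. This is the implication from 1 to 3 in Theorem 5.2. The implication from 3 to 2 holds because universal priors exist, and that from 2 to 1 holds because $\Delta_T\le\operatorname{Reg}_T(B_T)$.

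For Theorem 5.6(a), apply Lemma 5.4(b) to the same test and normalize the resulting prior. Normalizing leaves posteriors unchanged and gives $B_T^0$ mixture weight at least $1-\lambda$. With $C=2/\lambda$, the bound in (5) is at most $15\eta_T/\lambda$. ∎

### B.5 Proof of Theorem 5.6(b)

We choose the prior by a fixed-point argument, a device that Müller and Norets (2016) use for coverage. Keep the normalization by $T$. Take $U=U_T$ from Lemma B.2, and put $\alpha=\alpha(U)+1/T$. We may assume $\alpha\le1/2$.

For a probability vector $w$ on $\Pi_T$, let $B_w=(1-\alpha)w+\alpha\cdot\mathrm{Uniform}$, with posterior mean $\hat G_w$. Define
$$\Phi(w,\pi)=\mathbf E_\pi\big[\hat G_w-G+\alpha^{-1/2}(U-\hat G_w)_+\big].$$
This is continuous in $w$, linear in mixtures of policies, and at least $-1$. Kakutani's theorem gives $w$ with $\Phi(w,\pi)\le\Phi(w,w)$ for all $\pi$.

The tower property and Jensen's inequality give $\Phi(w,B_w)\le\sqrt\alpha$. Hence $(1-\alpha)\Phi(w,w)-\alpha\le\sqrt\alpha$, and so $\Phi(w,\pi)\le4\sqrt\alpha$ for all $\pi$. Under $B_w$, every policy therefore satisfies
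$$J_{\rm obs}(\pi)\le J(\pi)+4\sqrt\alpha,\qquad\mathbf E_\pi(U-G_{\rm obs})_+\le\sqrt\alpha\,(1+4\sqrt\alpha)\le4\sqrt\alpha .$$
Comparing an RLHF policy with a maximizer of $\mathbf E_\pi U$ bounds its normalized regret by $\beta(U)+8\sqrt\alpha$. Thus $\limsup_T\operatorname{Reg}_T(B_w)/T\le\delta$. The matching lower bound follows from $\operatorname{Reg}_T(B_w)\ge\Delta_T$. ∎
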